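\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dec}{dec}

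\title{Optimal Online Regret for Arbitrary Classes\\with Unknown Instance Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the optimal regret of every bounded real-valued class, up to a
universal constant, when instances are drawn i.i.d.\ from an unknown
distribution and an adversary chooses Lipschitz losses. It is the
classical worst-case Rademacher complexity, even if the adversary sees
all instances in advance. The same holds for cost-sensitive multiclass
learning, with constants independent of the number of labels. Our
algorithm also adapts to the distribution: its regret is bounded by a
sum of Rademacher complexities over doubling sample sizes, and we show
that this sum is necessary. The proof converts the majorizing measures
of the Bernoulli theorem into sequential fractional covers and then
chains them.
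\end{abstract}

\section{Introduction}
\label{sec:introduction}

We consider online learning with random instances and adversarial
losses. The instances are drawn independently from a distribution that
the learner does not know, and the learner competes with the best
hypothesis in a given class. Lazaric and Munos~\cite{lm} introduced this
model and proved regret $O(\sqrt{dT\log T})$ over $T$ rounds for binary
classes of VC dimension $d$. The model makes it possible to learn
thresholds, halfspaces and monotone functions, all of which have linear
regret when the instances are adversarial.

For classification with adversarial instances, the optimal regret of
every class is known up to a constant. This is due to Alon et
al.~\cite{alon} for two labels and to Ashkezari and
Ben-David~\cite{ab} for arbitrary label spaces. Both proofs build
fractional covers from a finite Littlestone dimension and chain them.
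For random instances, the natural candidate for the optimal regret is
the classical Rademacher complexity. It is always a lower bound, and
Rakhlin et al.~\cite{rst} showed that it is attained if the distribution
is known and the adversary cannot see future instances. For unknown
distributions, the general upper bounds we know of use the VC or
fat-shattering dimension instead. For real-valued classes, they can
exceed the Rademacher complexity by an unbounded factor. We close this
gap for every class.

\begin{theorem}[Main result, informal]
With i.i.d.\ instances from an unknown distribution and adversarial
Lipschitz losses, the optimal regret of every real-valued class is
within a universal constant factor of its worst-case Rademacher
complexity on $T$ points.
\end{theorem}

\paragraph{Related work.}
The closest work is that of Wu et al.~\cite{whgs}, whose notion of
regret we use. They allow the adversary to see the entire instance
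sequence, and they construct finite families of experts that cover the
class on most i.i.d.\ sequences. If the fat-shattering dimension at
scale $\alpha$ is $O(\alpha^{-p})$, exponential weights over their cover
has regret $\widetilde O(T^{(p+1)/(p+2)})$. Our theorem, combined with
the entropy bounds of~\cite{rv}, gives $O(\sqrt T)$ for $p<2$ and
$O(T^{1-1/p})$ for $p>2$. Wu and Szpankowski~\cite{ws} recently
sharpened these covers for VC classes. Our contribution is a bound for
arbitrary classes, which involves no dimension.

Fractional covers were introduced in~\cite{alon}. Block et
al.~\cite{bdr} extended them to real-valued classes and bounded regret
by sequential majorizing measures. Those are upper bounds, and the
covers in~\cite{bdr} are built from the sequential fat-shattering
dimension, separately at each scale. Taking the worst hypothesis at each
scale can lose a factor of $\log T$, as it does for linear functions on
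a Hilbert ball. To match the Rademacher complexity of every class, we
need covers that treat hypotheses unequally. On a fixed sample, they are
supplied by the theorems of Talagrand~\cite{talagrand} and of Bednorz
and Lata{\l}a~\cite{bl}.

The obstacle is that these covers depend on the whole sample, and the
covers for $t$ and $t+1$ points need not be related. One could instead
cover the past sample and reuse the chosen hypotheses on new instances.
But two hypotheses that agree in the past may separate later by an
amount governed by the more complex of the two. This leads back to the
worst hypothesis at each scale.

We avoid this by letting each expert store noisy encodings of a
hypothesis's past values. On every round the expert interprets them
using the cover of the current sample, and no compatibility between
covers is needed. The analysis uses the progressive mixture bound for
relative entropy~\cite{yb} and the reverse-martingale argument for
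leave-one-out errors from~\cite{whgs,acsz}. The encoding is a random
Fourier feature~\cite{rr}. Truncated distances are standard for
Bernoulli processes~\cite{talagrand}, and Liu and Zadik~\cite{lz} relate
these processes to rate-distortion and to estimation in noise. The final
algorithm combines online chaining~\cite{gg}, the product
update~\cite{cms} and the constraint reduction of~\cite{co}.

Other work treats unknown distributions with
oracle-efficient algorithms~\cite{wss} or with smoothed
adversaries~\cite{blanchard,vbrs}. Our result addresses neither
computational efficiency nor smoothed adversaries.

\section{Model and main result}
\label{sec:model}

Let $\cX$ be a nonempty set, and let $\cY\subseteq\R^K$ be a nonempty
compact set of Euclidean diameter at most one. Fix a nonempty class
$\cH\subseteq\cY^{\cX}$. We write $[T]=\{1,\ldots,T\}$, and $\log$ is
the natural logarithm. A universal constant depends on nothing, and in
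particular not on $K$.

On round $t$, an algorithm $\mathbb A$ sees $x_t\in\cX$ and announces a
Borel probability measure $p_t$ on $\cY$. It then sees a $1$-Lipschitz
loss $\ell_t:\cY\to\R$, which need not be convex, and pays
$\int\ell_t\,dp_t$. The measure $p_t$ is a deterministic function of
$x_{1:t}$ and $\ell_{1:t-1}$. The regret on an instance sequence is
\[
 \Reg(\mathbb A;x_{1:T})=\sup_{\ell_{1:T}}\ \sup_{h\in\cH}\
 \sum_{t=1}^T\Bigl(\int\ell_t\,dp_t-\ell_t(h(x_t))\Bigr).
\]
The losses may therefore depend on all instances, including future ones.
The optimal regret with an unknown distribution is
\[
 \cV_T(\cH)=\inf_{\mathbb A}\ \sup_\mu\
 \EE_{X_{1:T}\sim\mu^T}\Reg(\mathbb A;X_{1:T}),
\]
where $\mu$ ranges over countably supported distributions on $\cX$; see
Remark~\ref{rem:measurability}.

There are two main examples. In \emph{regression}, $\cY=[0,1]$. In
\emph{cost-sensitive multiclass learning}, $\cY$ consists of the $K$
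standard basis vectors divided by $\sqrt2$. Distinct labels are then at
distance one, so every cost vector in $[0,1]^K$ is an allowed loss.

\begin{definition}[Rademacher complexity; see~\cite{maurer} for $K>1$]
Let $\sigma_1,\sigma_2,\ldots$ be independent and uniform on
$\{-1,1\}^K$. Define
\[
 \Rad(x_{1:n})=\EE\sup_{h\in\cH}\sum_{t=1}^n\langle\sigma_t,h(x_t)\rangle,
 \qquad
 \Rad^*_n=\sup_{x_{1:n}\in\cX^n}\Rad(x_{1:n}).
\]
\end{definition}

The main theorem only requires that the instances arrive in random
order. Given $T$, let $n_k=\min\{2^k,T\}$ for
$0\le k\le\lceil\log_2T\rceil$, and put
\[
 R(x_{1:T})=\sum_{k=0}^{\lceil\log_2T\rceil}\Rad(x_{1:n_k}).
\]

\begin{theorem}[Main result: regret in random order]
\label{thm:main}
There is a universal constant $C$ with the following property. Every
class $\cH$ has an algorithm $\mathbb A$, which does not use the horizon,
such that for every $T\ge1$ and every sequence $\bar x_{1:T}\in\cX^T$,
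\begin{equation}
 \EE\exp\Bigl(\frac{\Reg(\mathbb A;X_{1:T})}{C}-R(X_{1:T})\Bigr)\le1,
 \label{eq:main}
\end{equation}
where $X_{1:T}$ is a uniformly random reordering of $\bar x_{1:T}$.
\end{theorem}

By averaging over $\bar x_{1:T}$, inequality~\eqref{eq:main} holds for
every exchangeable sequence with a countably supported law. Jensen's and
Markov's inequalities then give
\begin{equation}
 \EE\Reg\le C\,\EE R,
 \qquad
 \PP\bigl\{\Reg>C(R+\log(1/\delta))\bigr\}\le\delta.
 \label{eq:consequences}
\end{equation}
In the worst case over distributions, the sum defining $R$ is dominated
by a geometric series. This gives the characterization.

\begin{corollary}[Optimal regret]
\label{cor:optimal}
In regression and in cost-sensitive multiclass learning, every class and
every horizon satisfy
\[
 \tfrac14\Rad^*_T\le\cV_T(\cH)\le9C\,\Rad^*_T.
\]
The upper bound holds for every $\cY$. The lower bound holds even if the
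learner knows $\mu$ and the losses are independent of the instances. In
regression, it only uses the absolute loss.
\end{corollary}

The multiclass lower bound uses general cost vectors. If only the
zero-one loss is allowed and $K$ is large, the upper bound remains valid
but need not be tight.

For an individual distribution, $R$ can exceed its last term by a
logarithmic factor. The next theorem shows that no algorithm avoids
this factor.

\begin{theorem}[The sum is necessary]
\label{thm:lower}
For every $T=4^L$ with $L\ge1$, there are a binary class on a finite
domain and a finite family $\cP$ of distributions such that
$\EE_{\mu^T}\Rad(X_{1:T})\le3\sqrt T$ for all $\mu\in\cP$, while every
regression algorithm satisfies
\[
 \max_{\mu\in\cP}\EE_{\mu^T}\Reg(\mathbb A;X_{1:T})
 \ge\tfrac1{64}\sqrt T\log_2T.
\]
\end{theorem}

Corollary~\ref{cor:optimal} and Theorem~\ref{thm:lower} are proved in
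Appendices~\ref{app:optimal} and~\ref{app:lower}.

\begin{remark}[Measurability]
\label{rem:measurability}
The expectation in Theorem~\ref{thm:main} is a finite average, so $\cX$
needs no measurable structure. Appendix~\ref{app:measurability} treats
distributions that are not countably supported.
\end{remark}

\section{Preliminaries: Bernoulli processes and fractional covers}
\label{sec:preliminaries}

\subsection{Elementary inequalities}
For a probability measure $\nu$ and a bounded measurable function $F$,
the Gibbs variational formula is
\begin{equation}
 \log\int e^F\,d\nu=\max_Q\bigl\{\EE_QF-\KL(Q\|\nu)\bigr\},
 \label{eq:gibbs}
\end{equation}
where $Q$ ranges over probability measures. By Jensen's inequality,
$\Rad(x_{1:n})$ is nonnegative and nondecreasing in $n$. Khintchine's
inequality says that $\EE|\langle\sigma,v\rangle|\ge\|v\|/\sqrt2$ for a
uniform sign vector $\sigma$. Keeping only two hypotheses $h,h'$ in the
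definition of $\Rad$, we obtain
\begin{equation}
 \Bigl(\sum_{t=1}^n\|h(x_t)-h'(x_t)\|^2\Bigr)^{1/2}
 \le2\sqrt2\,\Rad(x_{1:n})\le3\Rad(x_{1:n}).
 \label{eq:diameter}
\end{equation}

\subsection{The Bernoulli theorem}
For a nonempty bounded set $A\subseteq\R^m$, let
$b(A)=\EE\sup_{f\in A}\langle\sigma,f\rangle$. Bednorz and
Lata{\l}a~\cite{bl} proved that $A$ is contained in the sum of an
$\ell_1$ ball of radius $O(b(A))$ and a set of Gaussian width $O(b(A))$.
Applying the majorizing measure theorem~\cite{talagrand} to the second
set gives the following statement. It is the only deep result we use.

\begin{theorem}[Bernoulli theorem~\cite{bl,talagrand}]
\label{thm:bernoulli}
There is a universal constant $L_0$ such that, for every such $A$, there
are nonempty sets $N_r\subseteq\R^m$, $r\ge0$, with $|N_0|=1$ and
$|N_r|\le2^{2^r}$, for which every $f\in A$ can be written as $f=a+v$
with
\[
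 \|a\|_1\le L_0b(A),\qquad
 \sum_{r\ge0}2^{r/2}\dist(v,N_r)\le L_0b(A).
\]
Here $\dist$ is Euclidean distance.
\end{theorem}

\subsection{New component: the cost of a cover at a hypothesis}
A \emph{scale} is a number $\lambda=2^j$ with $j\in\mathbb Z$. Sums
over $\lambda$ run over all scales. For $s>0$ we have
\begin{equation}
 \sum_{\lambda\le s}\lambda\le2s,\qquad
 \sum_{\lambda\ge s}\frac1\lambda\le\frac2s.
 \label{eq:geometric}
\end{equation}
For $y,y'\in\R^K$, and for $f,g\in(\R^K)^I$ with $I$ finite, define
\[
 \varphi_\lambda(y,y')=\min\Bigl\{1,\frac{\|y-y'\|^2}{\lambda^2}\Bigr\},
 \qquad
 \Phi_\lambda(f,g)=\sum_{i\in I}\varphi_\lambda(f_i,g_i).
\]
Since $\sqrt{\varphi_\lambda}$ is a metric,
\begin{equation}
 \Phi_\lambda(f,f'')\le2\Phi_\lambda(f,f')+2\Phi_\lambda(f',f'').
 \label{eq:triangle}
\end{equation}

A fractional cover in~\cite{alon,ab} has one radius and one size for the
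whole class. We merge these into a single number that varies with the
point being covered.

\begin{definition}[Cost]
The cost of a prior $\nu$ on $\cY^I$ at $f\in\cY^I$ and scale $\lambda$
is
\begin{equation}
 \cost_\lambda(\nu,f)=-\log\int e^{-\Phi_\lambda(g,f)}\,d\nu(g)
 =\min_Q\bigl\{\KL(Q\|\nu)+\EE_{g\sim Q}\Phi_\lambda(g,f)\bigr\}.
 \label{eq:cost}
\end{equation}
\end{definition}

The two expressions agree by~\eqref{eq:gibbs}. The cost lies in
$[0,|I|]$ and is convex in $\nu$. If $\nu$ gives mass $\gamma^{-1}$ to
$\{g:\Phi_\lambda(g,f)\le s\}$, the cost is at most $s+\log\gamma$.
Moreover, \eqref{eq:triangle} and~\eqref{eq:cost} imply
\begin{equation}
 \cost_\lambda(\nu,g)\le2\cost_\lambda(\nu,f)+2\Phi_\lambda(f,g).
 \label{eq:cost-shift}
\end{equation}

\begin{definition}[Sequential fractional cover]
A sequential fractional cover $\Pi$ for rounds $n+1,\ldots,2n$ assigns
to each $x_{1:t}$ with $n<t\le2n$ a law $\Pi^{x_{1:t}}$ for a random
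sequence $(U_{n+1},\ldots,U_t)$ in $\cY$. For $t>n+1$, dropping $U_t$
must give the law $\Pi^{x_{1:t-1}}$. Its cost at $h\in\cH$ is
\[
 \cost_\lambda(\Pi,h;x_{1:t})
 =\cost_\lambda\bigl(\Pi^{x_{1:t}},(h(x_s))_{n<s\le t}\bigr).
\]
\end{definition}

In other words, $\Pi$ is a randomized expert whose prediction $U_t$ uses
only $x_{1:t}$.

\section{Proof overview}
\label{sec:overview}
The algorithm restarts after each power of two. We describe its analysis
on one epoch, consisting of rounds $n+1,\ldots,N$ with $N\le2n$. All
three steps concern the sum of $\lambda\cost_\lambda$ over scales, for
one hypothesis at a time.

\paragraph{Step 1: covers of a known sample.}
Section~\ref{sec:static} derives from Theorem~\ref{thm:bernoulli} a
prior at each scale for each finite sample. For every hypothesis, the
weighted sum of their costs is at most a constant times the Rademacher
complexity of the sample.

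\paragraph{Step 2: sequential covers in random order.}
Section~\ref{sec:sequential} encodes a value $y\in\cY$ by a random
symbol. The relative entropy between the encodings of $y$ and $y'$ is
comparable to $\varphi_\lambda(y,y')$. On round $t$, the expert uses the
prior for $x_{1:t}$ and its stored symbols to forecast the next symbol.
It decodes this forecast to make a prediction, and it samples from the
forecast to extend its memory. The forecasting error thus controls both
the accuracy of the expert and the probability that it follows a given
target.

For a fixed target $g$, the $t$ leave-one-out errors sum to at most the
cost of $g$. In random order, the error on round $t$ is a uniform choice
among them. It is also bounded, so the total error has an exponential
moment bound. This does not apply directly to a hypothesis chosen after
seeing the order. We therefore integrate the bound over targets drawn
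from the prior for $x_{1:N}$, which does not depend on the order of those
instances. Every hypothesis then has a nearby target with small total
error, at the price of one more multiple of its cost.

\paragraph{Step 3: bounding regret by chaining.}
Section~\ref{sec:chaining} links experts at adjacent scales and discards
links that are too long. It learns the links at scale $\lambda$ with a
rate proportional to $1/\lambda$. The resulting regret against $h$ is at
most a constant times the weighted sum of the costs of $h$. This step
holds on every sequence.

\section{Fractional covers of a known sample}
\label{sec:static}

\begin{lemma}[Covers from the Bernoulli theorem]
\label{lem:static}
Let $C_0=108L_0$. One can assign to every nonempty finite set $I$, every
nonempty $A\subseteq\cY^I$ and every scale $\lambda$ a countably
supported prior $\nu^A_\lambda$ on $\cY^I$ such that
\begin{equation}
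 \sum_\lambda\lambda\cost_\lambda(\nu^A_\lambda,f)\le C_0\,b(A)
 \qquad\text{for all }f\in A.
 \label{eq:static}
\end{equation}
The assignment commutes with bijections between index sets.
\end{lemma}
\begin{proof}
If $b(A)=0$, then $A$ is a single point and we use its point mass.
Otherwise, put $\Gamma=L_0b(A)$ and apply Theorem~\ref{thm:bernoulli} in
$(\R^K)^I$. For $w\in N_r$, obtain $w'\in\cY^I$ by replacing each $w_i$
with a nearest point of $\cY$. For $f\in\cY^I$ we have
$\|f_i-w'_i\|\le2\|f_i-w_i\|$, and hence
$\Phi_\lambda(f,w')\le4\Phi_\lambda(f,w)$.

For $\lambda\ge\Gamma$, let $\nu_\lambda$ be the point mass at $w'$,
where $N_0=\{w\}$. For $\lambda<\Gamma$, let $\nu_\lambda$ be the law of
$w'$ when $r$ is chosen with probability $2^{-r-1}$ and $w$ is uniform
on $N_r$.

Fix $f=a+v$ in $A$, and write
\[
 d_r=\dist(v,N_r),\qquad
 \psi_\lambda=\sum_{i\in I}\min\{1,\|a_i\|^2/\lambda^2\}.
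\]
If $w\in N_r$ is nearest to $v$, then~\eqref{eq:triangle} gives
$\Phi_\lambda(f,w')\le8\psi_\lambda+8d_r^2/\lambda^2$. Since
$d_0\le\Gamma$,
\[
 \cost_\lambda(\nu_\lambda,f)\le8\psi_\lambda+8\Gamma^2/\lambda^2
 \qquad\text{for }\lambda\ge\Gamma.
\]
For $\lambda<\Gamma$, let $r(\lambda)$ be the least $r$ with
$d_r\le\lambda2^{r/2}$. It exists because $d_r\le\Gamma$ for all $r$.
Each point arising from $N_r$ has mass at least
$2^{-r-1-2^r}\ge\exp(-2^{r+1})$. Therefore
\[
 \cost_\lambda(\nu_\lambda,f)\le8\psi_\lambda+10\cdot2^{r(\lambda)}
 \qquad\text{for }\lambda<\Gamma.
\]

We sum these bounds using~\eqref{eq:geometric}. First,
\[
 \sum_\lambda\lambda\psi_\lambda\le4\sum_{i\in I}\|a_i\|\le4\Gamma,
 \qquad
 \sum_{\lambda\ge\Gamma}\Gamma^2/\lambda\le2\Gamma.
\]
Next, $r(\lambda)=r\ge1$ implies $\lambda<2^{-(r-1)/2}d_{r-1}$. Grouping
the scales by $r(\lambda)$ gives
\[
 \sum_{\lambda<\Gamma}\lambda2^{r(\lambda)}
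 \le2\Gamma+4\sum_{r\ge1}2^{(r-1)/2}d_{r-1}\le6\Gamma.
\]
The left side of~\eqref{eq:static} is thus at most
$(32+16+60)\Gamma=108\Gamma$.

For the last assertion, carry out the construction for one
representative $(I,A)$ of each class of pairs related by bijections.
Average each prior over the permutations of $I$ that preserve $A$.
Convexity of the cost shows that~\eqref{eq:static} still holds. The
averaged priors can be transported unambiguously to the other pairs in
the class.
\end{proof}

\section{Sequential fractional covers in random order}
\label{sec:sequential}
Until the final summation in this section, fix a scale $\lambda$ and let
$\kappa_\lambda=\min\{1,\lambda^{-2}\}$.

\subsection{Encoding and leave-one-out forecasts}
A \emph{symbol} is a pair $\zeta=(\omega,\theta)\in\R^K\times[0,2\pi)$.
Under the reference measure, $\omega$ is standard Gaussian and $\theta$
is independent and uniform. We encode $y\in\cY$ by a symbol with density
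\[
 \rho_y(\zeta)=1+\tfrac12\cos\bigl(\langle\omega,y\rangle/\lambda+\theta\bigr)
\]
relative to this measure. A \emph{mixture} is an average of densities
$\rho_y$ with $y\in\cY$. For a mixture $q$, let $\dec(q)$ be the
lexicographically first minimizer of $\|\rho_y-q\|_{L^2}$ over
$y\in\cY$. Compactness and continuity make this a well-defined Borel
function of $q$.

\begin{lemma}[Encoding]
\label{lem:encoding}
For all $y,y'\in\cY$ and every mixture $q$,
\[
 \KL(\rho_y\|\rho_{y'})\le\varphi_\lambda(y,y'),\qquad
 \KL(\rho_y\|q)\le\kappa_\lambda,\qquad
 \varphi_\lambda(\dec(q),y)\le144\KL(\rho_y\|q).
\]
\end{lemma}
\begin{proof}
Let $s=\|y-y'\|^2/\lambda^2$. Integrating first over $\theta$ and then
over $\omega$ gives
$\|\rho_y-\rho_{y'}\|_{L^2}^2=\frac14(1-e^{-s/2})$. Since
$\frac13\min\{1,s\}\le1-e^{-s/2}\le\min\{1,s\}$,
\begin{equation}
 \tfrac1{12}\varphi_\lambda(y,y')\le\|\rho_y-\rho_{y'}\|_{L^2}^2
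 \le\tfrac14\varphi_\lambda(y,y').
 \label{eq:embedding}
\end{equation}
All mixtures take values in $[\frac12,\frac32]$. For $u,v$ in this
interval, Taylor's theorem gives $u\log(u/v)-u+v=(u-v)^2/(2z)$ for some
$z$ between them. Hence any two mixtures satisfy
\begin{equation}
 \tfrac13\|q-q'\|_{L^2}^2\le\KL(q\|q')\le\|q-q'\|_{L^2}^2.
 \label{eq:kl-l2}
\end{equation}
These two displays prove the first claim. The second follows by
convexity, since $\varphi_\lambda\le\kappa_\lambda$ on $\cY\times\cY$.
Finally, the choice of $\dec(q)$ gives
$\|\rho_{\dec(q)}-\rho_y\|_{L^2}\le2\|q-\rho_y\|_{L^2}$. The lower bounds
in~\eqref{eq:embedding} and~\eqref{eq:kl-l2} now yield the third claim,
with constant $12\cdot4\cdot3$.
\end{proof}

For $g\in\cY^I$, let $\rho_g$ be the product density of independent
symbols $\zeta_i\sim\rho_{g_i}$. Given $A\subseteq\cY^I$, define
\[
 m_A=\int\rho_g\,d\nu^A_\lambda(g).
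\]
For $i\in I$ and $B\subseteq I\setminus\{i\}$, let
$m_{A,i}(\cdot\mid\zeta_B)$ be the conditional density of $\zeta_i$
given $\zeta_B$ under $m_A$. It is a mixture, by Bayes' rule. Let $B_i$
be the set of predecessors of $i$ in a uniformly random ordering of $I$.
The \emph{leave-one-out forecast} and its error at $g$ are
\[
 q_{A,i}(\cdot\mid\zeta_{I\setminus\{i\}})
 =\EE_{B_i}\,m_{A,i}(\cdot\mid\zeta_{B_i}),
 \qquad
 e_{A,i}(g)=\EE_{\zeta\sim\rho_g}
 \KL\bigl(\rho_{g_i}\,\big\|\,q_{A,i}(\cdot\mid\zeta_{I\setminus\{i\}})\bigr).
\]
Like the priors, these objects commute with bijections of index sets.

\begin{lemma}[Leave-one-out errors]
\label{lem:loo}
For every $g\in\cY^I$, whether or not it lies in $A$, we have
$0\le e_{A,i}(g)\le\kappa_\lambda$ and
\[
 \sum_{i\in I}e_{A,i}(g)\le\KL(\rho_g\|m_A)
 \le\cost_\lambda(\nu^A_\lambda,g).
\]
\end{lemma}
\begin{proof}
The forecast is a mixture, so Lemma~\ref{lem:encoding} bounds each error.
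For any fixed ordering of $I$, the chain rule gives
\[
 \KL(\rho_g\|m_A)=\sum_{i\in I}\EE_{\zeta\sim\rho_g}
 \KL\bigl(\rho_{g_i}\,\big\|\,m_{A,i}(\cdot\mid\zeta_{B_i})\bigr).
\]
Averaging over orderings and using convexity of relative entropy proves
the first inequality. For any law $Q$ on $\cY^I$, \eqref{eq:gibbs} gives
the pointwise bound
$\log m_A\ge\EE_{g'\sim Q}\log\rho_{g'}-\KL(Q\|\nu^A_\lambda)$. Thus
\[
 \KL(\rho_g\|m_A)
 \le\KL(Q\|\nu^A_\lambda)+\EE_{g'\sim Q}\KL(\rho_g\|\rho_{g'})
 \le\KL(Q\|\nu^A_\lambda)+\EE_{g'\sim Q}\Phi_\lambda(g',g).
\]
Minimizing over $Q$ proves the second inequality.
\end{proof}

\subsection{Construction of the cover}
Let $A_t=\{(h(x_s))_{s\le t}:h\in\cH\}$ be the trace of $\cH$ on the
first $t$ instances. Then $b(A_t)=\Rad(x_{1:t})$. The cover
$\Pi_\lambda$ is the following randomized expert.
\begin{enumerate}
\item After seeing $x_{1:n}$, draw $(\zeta_1,\ldots,\zeta_n)$ from
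$m_{A_n}$.
\item On round $t>n$, form $q_t=q_{A_t,t}(\cdot\mid\zeta_{1:t-1})$,
predict $U_t=\dec(q_t)$, and draw $\zeta_t$ from $q_t$.
\end{enumerate}
The expert uses no future instances, so it is a sequential fractional
cover.

Fix $n<N\le2n$. For $g\in\cY^N$ and $n\le t\le N$, abbreviate
\[
 c_t(g)=\cost_\lambda(\nu^{A_t}_\lambda,g_{1:t}),\qquad
 e_t(g)=e_{A_t,t}(g_{1:t}).
\]

\begin{lemma}[Following a target]
\label{lem:target}
Let $h\in\cH$ and $f=(h(x_t))_{t\le N}$. For every $g\in\cY^N$,
\[
 \cost_\lambda(\Pi_\lambda,h;x_{1:N})
 \le c_n(g)+2\Phi_\lambda(f,g)+289\sum_{t=n+1}^Ne_t(g).
\]
\end{lemma}
\begin{proof}
The predictions are functions of $\zeta_{1:N}$. Let $Q$ be their law
when $\zeta_{1:N}$ is drawn from $\rho_g$ instead of being generated by
the expert. Data processing, the chain rule and Lemma~\ref{lem:loo} give
\[
 \KL(Q\|\Pi_\lambda^{x_{1:N}})
 \le\KL(\rho_{g_{1:n}}\|m_{A_n})+\sum_{t=n+1}^Ne_t(g)
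 \le c_n(g)+\sum_{t=n+1}^Ne_t(g).
\]
By Lemma~\ref{lem:encoding},
$\EE_Q\varphi_\lambda(U_t,g_t)\le144e_t(g)$. Hence,
by~\eqref{eq:triangle},
\[
 \EE_Q\sum_{t=n+1}^N\varphi_\lambda(U_t,f_t)
 \le2\Phi_\lambda(f,g)+288\sum_{t=n+1}^Ne_t(g).
\]
Substitute $Q$ into~\eqref{eq:cost}.
\end{proof}

\subsection{Simultaneous control of all hypotheses}
Fix $\bar x_{1:T}$. Let $\pi$ be a uniform permutation of $[T]$ and let
$X_t=\bar x_{\pi(t)}$. Define
\[
 S_t=\{\pi(1),\ldots,\pi(t)\},\qquad
 \cG_t=\sigma\bigl(\pi(t+1),\ldots,\pi(T)\bigr).
\]
The $\sigma$-algebras $\cG_t$ grow as $t$ decreases. Given $\cG_t$, the
set $S_t$ is known and $\pi(t)$ is uniform on it.

\begin{proposition}[Sequential covers]
\label{prop:sequential}
Let $n<N\le\min\{2n,T\}$. There is a positive $\cG_n$-measurable random
variable $W$ with $\EE[W\mid\cG_N]\le1$ such that, for every ordering
and every $h\in\cH$,
\[
 \sum_\lambda\lambda\cost_\lambda(\Pi_\lambda,h;X_{1:N})
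 \le4500C_0\Rad(X_{1:N})+867\log W.
\]
\end{proposition}
\begin{proof}
Relabel coordinate $s$ by $\pi(s)$. The trace $A_t$ becomes the trace of
$\cH$ on $(\bar x_i)_{i\in S_t}$, which depends only on the set $S_t$.
Our priors and forecasts commute with this relabeling. For
$g\in\cY^{S_N}$, we therefore have
\[
 c_t(g)=\cost_\lambda(\nu^{A_t}_\lambda,g|_{S_t}),\qquad
 e_t(g)=e_{A_t,\pi(t)}(g|_{S_t}).
\]

Condition on $\cG_N$, and fix $\lambda$ and $g$. For $n<t\le N$, the
variable $c_t(g)$ is $\cG_t$-measurable, and $e_t(g)$ is
$\cG_{t-1}$-measurable. Lemma~\ref{lem:loo} gives
$\EE[e_t(g)\mid\cG_t]\le c_t(g)/t$ and $e_t(g)/\kappa_\lambda\in[0,1]$.
Since $\exp(u)\le1+2u$ on $[0,1]$,
\[
 \EE\Bigl[\exp\Bigl(\frac{e_t(g)-2c_t(g)/t}{\kappa_\lambda}\Bigr)
 \Bigm|\cG_t\Bigr]\le1.
\]
Apply this successively for $t=n+1,\ldots,N$. The prior
$\nu^{A_N}_\lambda$ is determined by $\cG_N$, so we may also integrate
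over $g$. We find that
\[
 W_\lambda=\int\exp\Bigl(\frac1{\kappa_\lambda}\sum_{t=n+1}^N
 \Bigl(e_t(g)-\frac{2c_t(g)}t\Bigr)\Bigr)\,d\nu^{A_N}_\lambda(g)
\]
is $\cG_n$-measurable and satisfies $\EE[W_\lambda\mid\cG_N]\le1$.
Also, $0<W_\lambda\le\exp(n)$.

Now fix the ordering and $h\in\cH$, and let $f$ be the trace of $h$ on
$S_N$. Choose $Q$ attaining the minimum in~\eqref{eq:cost} for $c_N(f)$.
Then
\[
 \KL(Q\|\nu^{A_N}_\lambda)\le c_N(f),\qquad
 \EE_Q\Phi_\lambda(f,g)\le c_N(f),\qquad
 \EE_Qc_t(g)\le2c_t(f)+2c_N(f),
\]
where the last bound follows from~\eqref{eq:cost-shift} for every
$n\le t\le N$. Apply~\eqref{eq:gibbs} to the integral defining
$W_\lambda$. Using $\kappa_\lambda\le1$ and $\sum_{t=n+1}^N1/t\le1$, we
get
\begin{align*}
 \EE_Q\sum_{t=n+1}^Ne_t(g)
 &\le\sum_{t=n+1}^N\frac{2\EE_Qc_t(g)}t
 +\kappa_\lambda\KL(Q\|\nu^{A_N}_\lambda)+\kappa_\lambda\log W_\lambda\\
 &\le4\sum_{t=n+1}^N\frac{c_t(f)}t+5c_N(f)+\kappa_\lambda\log W_\lambda.
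\end{align*}
Averaging Lemma~\ref{lem:target} over $g\sim Q$ now gives
\begin{equation}
 \cost_\lambda(\Pi_\lambda,h;X_{1:N})
 \le1500\Bigl(c_n(f)+c_N(f)+\sum_{t=n+1}^N\frac{c_t(f)}t\Bigr)
 +289\kappa_\lambda\log W_\lambda.
 \label{eq:one-scale}
\end{equation}

Every cost on the right is evaluated at the same hypothesis $h$, so we
can sum over scales. For each $n\le t\le N$, Lemma~\ref{lem:static}
bounds $\sum_\lambda\lambda c_t(f)$ by
$C_0\Rad(X_{1:t})\le C_0\Rad(X_{1:N})$. For the last term, note that
\[
 \sum_\lambda\lambda\kappa_\lambda=\sum_\lambda\min\{\lambda,1/\lambda\}=3.
\]
Set $W=\frac13\sum_\lambda\lambda\kappa_\lambda W_\lambda$. Then
$\EE[W\mid\cG_N]\le1$, and concavity gives
$\sum_\lambda\lambda\kappa_\lambda\log W_\lambda\le3\log W$.
Multiplying~\eqref{eq:one-scale} by $\lambda$ and summing completes the
proof.
\end{proof}

\section{Bounding the regret by truncated chaining}
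\label{sec:chaining}

\subsection{The algorithm}
We first make the losses linear. Fix $o\in\cY$. Subtracting a constant
from each loss does not change regret, so assume $\ell_t(o)=0$. Let
$\mathbb B$ be the Banach space dual to the Lipschitz functions on $\cY$
that vanish at $o$, normed by their Lipschitz constants. A probability
measure $p$ on $\cY$ defines $\iota(p)\in\mathbb B$ by integration, and
we write $\iota(y)$ when $p$ is the point mass at $y$. The distance
$\|\iota(p)-\iota(p')\|$ is the Wasserstein distance. In particular,
$\|\iota(y)-\iota(y')\|=\|y-y'\|$, and the set $\cK$ of all $\iota(p)$
is convex and compact.

Fix $h_0\in\cH$. On round one, predict $h_0(x_1)$. For each
$n=1,2,4,\ldots$, run the following procedure on rounds $n+1,\ldots,2n$.

Let $\lambda_j=2n\cdot2^{-j}$ for $j\ge0$. Set $U^0_t=h_0(x_t)$, and for
$j\ge1$ let $U^j$ be independent experts with laws $\Pi_{\lambda_j}$.
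Define the \emph{links}
\[
 D^j_t=\bigl(\iota(U^j_t)-\iota(U^{j-1}_t)\bigr)\,
 \ind\{\|U^j_t-U^{j-1}_t\|\le3\lambda_j\},\qquad j\ge1.
\]
Write $\EE_U$ for expectation over the experts' randomness, and put
$\eta_j=1/(12\lambda_j)$. The algorithm stores one functional
$\xi_s\in\mathbb B^*$ from each earlier round of the epoch. On round
$t$, it proceeds as follows.
\begin{enumerate}
\item Compute
\[
 w^j_t=\prod_{s=n+1}^{t-1}\bigl(1-\eta_j\xi_s(D^j_s)\bigr),\qquad
 \widehat D^j_t=\frac{\EE_U[w^j_tD^j_t]}{\EE_U[w^j_t]},\qquad
 z_t=\iota(U^0_t)+\sum_{j\ge1}\widehat D^j_t.
\]
\item Announce a measure $p_t$ for which $\iota(p_t)$ is a point of
$\cK$ nearest to $z_t$.
\item After seeing $\ell_t$, let $\xi_t$ be a subgradient at $z_t$ of
the function $F_t(z)=z(\ell_t)+\dist(z,\cK)$ on $\mathbb B$.
\end{enumerate}

The function $F_t$ is convex and $2$-Lipschitz, so $\xi_t$ exists and
has norm at most two. Since $\|D^j_t\|\le3\lambda_j$, we have
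$|\eta_j\xi_t(D^j_t)|\le1/2$. The weights are therefore positive, and
the series for $z_t$ converges absolutely. The expectations on round $t$
require only $x_{1:t}$ and the earlier losses. Once we fix rules for
choosing nearest points and subgradients, the algorithm is
deterministic.

The choice of $p_t$ gives $\int\ell_t\,dp_t\le F_t(z_t)$, while
$F_t(\iota(y))=\ell_t(y)$ for $y\in\cY$. Consequently,
\begin{equation}
 \int\ell_t\,dp_t-\ell_t(y)\le\xi_t\bigl(z_t-\iota(y)\bigr)
 \qquad\text{for all }y\in\cY.
 \label{eq:linearization}
\end{equation}

\subsection{Controlling the links and completing the bound}

\begin{lemma}[Truncated links]
\label{lem:links}
Fix $y\in\cY$, a round $t$ and a realization of the experts. Let
$\Delta=\sum_{j\ge0}\lambda_j\varphi_{\lambda_j}(U^j_t,y)$. Then
\[
 \sum_{j\ge1}\frac{\|D^j_t\|^2}{\lambda_j}\le18\Delta,
 \qquad
 \Bigl\|\iota(U^0_t)+\sum_{j\ge1}D^j_t-\iota(y)\Bigr\|\le8\Delta.
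\]
\end{lemma}
\begin{proof}
Write $a_j=\varphi_{\lambda_j}(U^j_t,y)$. Let $J$ be the first index with
$a_J=1$, or $J=\infty$ if there is none. Since $\lambda_0\ge2$, we have
$J\ge1$.

For $1\le j<J$, we have
$\|U^j_t-U^{j-1}_t\|<\lambda_j+\lambda_{j-1}=3\lambda_j$. Thus the link
is not discarded, and
\[
 \frac{\|D^j_t\|^2}{\lambda_j}
 \le\frac{2\lambda_j^2a_j+2\lambda_{j-1}^2a_{j-1}}{\lambda_j}
 =2\lambda_ja_j+4\lambda_{j-1}a_{j-1}.
\]
These terms sum to at most $6\sum_{j<J}\lambda_ja_j$. If $J<\infty$, the
remaining terms sum to at most
$9\sum_{j\ge J}\lambda_j=18\lambda_Ja_J$. This proves the first bound.

If $J=\infty$, the links telescope and $U^j_t\to y$, so the second norm
is zero. Otherwise they telescope through index $J-1$, and the norm is
at most
$\lambda_{J-1}+3\sum_{j\ge J}\lambda_j=8\lambda_J\le8\Delta$.
\end{proof}

\begin{proposition}[Regret in one epoch]
\label{prop:epoch}
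For $n<N\le2n$, all instances, all losses and all $h\in\cH$,
\[
 \sum_{t=n+1}^N\Bigl(\int\ell_t\,dp_t-\ell_t(h(x_t))\Bigr)
 \le66\Rad(x_{1:N})
 +22\sum_\lambda\lambda\cost_\lambda(\Pi_\lambda,h;x_{1:N}).
\]
\end{proposition}
\begin{proof}
Sums over $t$ in this proof run from $n+1$ to $N$. For $j\ge1$, let
$Q_j$ attain the minimum in~\eqref{eq:cost} for the cost of
$\Pi_{\lambda_j}$ at $h$, and let $Q$ be the product of these laws. Put
$H_0=0$, and define
\[
 H_j=\KL(Q_j\|\Pi_{\lambda_j}^{x_{1:N}})\quad(j\ge1),\qquad
 E_j=\EE_Q\sum_t\varphi_{\lambda_j}(U^j_t,h(x_t))\quad(j\ge0).
\]
For $j\ge1$, that cost equals $H_j+E_j$.

The functionals $\xi_t$ do not depend on the realization of the experts.
Hence
\[
 \EE_Uw^j_{t+1}=\bigl(1-\eta_j\xi_t(\widehat D^j_t)\bigr)\EE_Uw^j_t,
 \qquad\text{so}\qquad
 \log\EE_Uw^j_{N+1}\le-\eta_j\sum_t\xi_t(\widehat D^j_t).
\]
The weight $w^j_{N+1}$ depends only on the pair $(U^{j-1},U^j)$.
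Apply~\eqref{eq:gibbs} to this pair, and use $\log(1-u)\ge-u-u^2$ for
$|u|\le1/2$. This gives
\[
 \log\EE_Uw^j_{N+1}
 \ge-\eta_j\EE_Q\sum_t\xi_t(D^j_t)
 -4\eta_j^2\,\EE_Q\sum_t\|D^j_t\|^2-H_j-H_{j-1}.
\]
Combining the two bounds,
\begin{equation}
 \sum_t\xi_t\bigl(\widehat D^j_t-\EE_QD^j_t\bigr)
 \le12\lambda_j(H_j+H_{j-1})
 +\frac1{3\lambda_j}\EE_Q\sum_t\|D^j_t\|^2.
 \label{eq:level}
\end{equation}

Now decompose
\[
 z_t-\iota(h(x_t))
 =\sum_{j\ge1}\bigl(\widehat D^j_t-\EE_QD^j_t\bigr)
 +\EE_Q\Bigl[\iota(U^0_t)+\sum_{j\ge1}D^j_t-\iota(h(x_t))\Bigr].
\]
By~\eqref{eq:linearization}, \eqref{eq:level}, Lemma~\ref{lem:links} and
$\|\xi_t\|\le2$, the regret in the epoch is at most
\[
 18\sum_{j\ge1}\lambda_jH_j+(6+16)\sum_{j\ge0}\lambda_jE_j
 \le22\lambda_0E_0+22\sum_{j\ge1}\lambda_j(H_j+E_j).
\]
Costs are nonnegative, so the last sum may be extended to all scales.
Finally, let $d^2=\sum_t\|h_0(x_t)-h(x_t)\|^2\le n$. Then
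$\lambda_0E_0=d^2/(2n)\le d\le3\Rad(x_{1:N})$ by~\eqref{eq:diameter}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:diameter}, the regret on round one is at most $3\Rad(X_1)$.
For $k\ge1$, apply Propositions~\ref{prop:sequential}
and~\ref{prop:epoch} with $n=n_{k-1}$ and $N=n_k$, and call the resulting
variable $W^{(k)}$. The bounds are uniform over losses and hypotheses.
Summing them gives
\[
 \Reg(\mathbb A;X_{1:T})\le C_1R(X_{1:T})+C_2\log\prod_{k\ge1}W^{(k)},
\]
where $C_1=66+22\cdot4500C_0$ and $C_2=22\cdot867$.

For $k'>k$, the variable $W^{(k')}$ is $\cG_{n_k}$-measurable, and
$\EE[W^{(k)}\mid\cG_{n_k}]\le1$. Conditioning successively for
$k=1,2,\ldots$ shows that $\EE\prod_kW^{(k)}\le1$. Take
$C=\max\{C_1,C_2\}$. Since $R\ge0$, the left side of~\eqref{eq:main} is
at most $\EE\bigl(\prod_kW^{(k)}\bigr)^{C_2/C}$, which is at most one by
Jensen's inequality.
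\end{proof}

\section*{AI disclosure}
The results and text of this paper were produced by an AI model, Claude,
with~\cite{ab} as the starting point. The proofs have not been checked by
a human reader.

\appendix

\section{Proof of the characterization}
\label{app:optimal}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
Let $V_1,\ldots,V_n$ be random vectors in $\R^K$. Suppose that their
joint law is unchanged by flipping the signs of any of their $nK$
entries, and that each entry has expected absolute value $s$. We can
write the entries as their absolute values times independent uniform
signs. Jensen's inequality over the absolute values gives
\begin{equation}
 \EE\sup_{h\in\cH}\sum_{i=1}^n\langle V_i,h(x_i)\rangle\ge s\Rad(x_{1:n}).
 \label{eq:signs}
\end{equation}

For the upper bound, let $n\le T$ and $m=\lfloor T/n\rfloor\ge T/(2n)$.
Repeat each point of a sequence $x_{1:n}$ exactly $m$ times, and let
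$V_i$ be the sum of the sign vectors attached to the copies of $x_i$.
Khintchine's inequality gives $s\ge\sqrt{m/2}$. By~\eqref{eq:signs} and
monotonicity, $\Rad^*_n\le2\sqrt{n/T}\,\Rad^*_T$. Hence every sequence
satisfies
\[
 R(x_{1:T})\le2\Bigl(1+\frac1{1-2^{-1/2}}\Bigr)\Rad^*_T\le9\Rad^*_T.
\]
Now apply~\eqref{eq:consequences}.

For the lower bound, fix $x_{1:T}$ and let $\mu$ be the law of $x_i$ for
uniform $i\in[T]$. Draw $T$ such indices independently, and let $V_i$ be
the sum of the sign vectors of the rounds that draw $i$. Each index
appears exactly once with probability $(1-1/T)^{T-1}\ge1/e$.
Thus~\eqref{eq:signs} gives
$\EE_{\mu^T}\Rad(X_{1:T})\ge\Rad(x_{1:T})/e$.

Choose the signs $\sigma_t$ independently of the instances. In
regression, use
\[
 \ell_t(y)=\Bigl|y-\frac{1+\sigma_t}2\Bigr|
 =\frac12-\sigma_t\Bigl(y-\frac12\Bigr).
\]
In multiclass learning, give label $k$ the cost $(1-\sigma_{t,k})/2$. In
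both cases, every learner has expected total loss $T/2$. Its expected
regret is $\EE\Rad(X_{1:T})$ in the first case and
$\EE\Rad(X_{1:T})/\sqrt2$ in the second. Take the supremum over
$x_{1:T}$ and use $e\sqrt2<4$.
\end{proof}

\section{Necessity of the sum over sample sizes}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d=2^L=\sqrt T$. Take a finite field $\mathbb F$ of characteristic
two with $|\mathbb F|\ge4T^3$, and a function
$\chi:\mathbb F\to\{0,1\}$ that takes both values equally often. An
instance is a tuple
\[
 x=(l,u,v,a_1,\ldots,a_l),\qquad l\in[L],\quad
 u,v,a_1,\ldots,a_l\in\mathbb F.
\]
We call $l$ its level. For each tuple $P=(P_1,\ldots,P_L)$ of
polynomials over $\mathbb F$ of degree less than $d$, define
\[
 h_P(x)=
 \begin{cases}
  \chi(P_l(v)),&\text{if }a_k=P_k(u)\text{ for all }k\le l,\\
  0,&\text{otherwise}.
 \end{cases}
\]
The distribution $\mu_P$ draws a level with $\PP\{l\ge k\}=2^{1-k}$ for
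$k\in[L]$, draws $u$ and $v$ independently and uniformly, and sets
$a_k=P_k(u)$. Let $\cH$ and $\cP$ consist of all $h_P$ and all $\mu_P$.
Let $\Omega$ be the event that the $2T$ elements $u_t,v_t$ in a sample
are distinct. This event is independent of the levels, and it fails with
probability at most $2T^2/|\mathbb F|\le1/(2T)$.

\emph{Rademacher complexity.}
Fix a sample from $\mu_P$ in $\Omega$. For any tuple $P'$, let $k$ be
the first index with $P'_k\ne P_k$, or let $k=L+1$ if $P'=P$. At sample
points of level below $k$, the hypotheses $h_{P'}$ and $h_P$ agree. At
the remaining points, $h_{P'}$ can be nonzero only if
$P'_k(u_t)=P_k(u_t)$, which happens at most $d-1$ times. Therefore
\[
 \Rad(X_{1:T})\le d-1+\EE_\sigma\max_{k\le L+1}
 \sum_{t:\,l_t<k}\sigma_th_P(X_t)\le d-1+2\sqrt T,
\]
by Doob's $L^2$ inequality. The complement of $\Omega$ contributes at
most $1/2$ to the expectation. Thus
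$\EE_{\mu_P^T}\Rad(X_{1:T})\le3\sqrt T$.

\emph{Regret.}
Choose $P$ uniformly, and use the losses $\ell_t(y)=|y-h_P(X_t)|$. The
best hypothesis has loss zero. Call a round of level $l$ \emph{early} if
it is among the first $d/2$ rounds of level at least $l$.

Condition on all triples $(l_s,u_s,v_s)$, with $\Omega$ holding. On an
early round $t$ of level $l$, the learner's observations are determined
by the polynomials other than $P_l$ and by at most $d-1$ values of
$P_l$. None of these values is taken at $v_t$. Hence $P_l(v_t)$ is
conditionally uniform, and the learner's expected loss is $1/2$.

For each $l$, the number of rounds of level at least $l$ is binomial
with mean $m\ge2d\ge4$. By Chebyshev's inequality, it is below $d/2$
with probability at most $16/(9m)<1/2$. Given the set of these rounds,
each has level exactly $l$ with probability at least $1/2$. The expected
number of early rounds of level $l$ is therefore at least $d/8$. Summing
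over levels and using $\PP(\Omega)\ge1/2$, the expected regret is at
least $Ld/32=\sqrt T\log_2T/64$. Some fixed $P$ attains this average.
\end{proof}

\section{General instance distributions}
\label{app:measurability}

Suppose that $\cX$ is a measurable space and $\cH$ is a countable class
of measurable functions. Fix $\varepsilon>0$ and a Borel map
$r:\cY\to\cY$ with finite range such that $\|r(y)-y\|_1\le\varepsilon$
for all $y$. Run the algorithm for the rounded class
$\{r\circ h:h\in\cH\}$.

The algorithm uses the instances only through the traces $A_t$ and the
values of its fixed hypothesis. For the rounded class, these are
measurable functions of $x_{1:T}$ with finitely many values. So are its
Rademacher complexities and its regret against the rounded class. We can
therefore integrate~\eqref{eq:main} against any exchangeable law.

Rounding changes the regret by at most $\varepsilon T$. It changes $R$
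by at most $\varepsilon\sum_kn_k\le3\varepsilon T$. Hence the bounds
in~\eqref{eq:consequences} hold for arbitrary exchangeable laws, in
outer expectation and outer probability, with the additional term
$(3C+1)\varepsilon T$. This term can be made as small as desired.

\end{document}
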